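# Power-Law Bounds on the Interception Probability of a Delayed Defender with a Small Capture Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faster defender guards a target against one attacker in $\mathbb R^n$, $n\ge2$. Both have simple motion, the defender observes with a fixed delay, and the attacker observes with none. We ask how likely a randomizing defender is to intercept the attacker when the capture radius $r$ tends to zero. The target is assumed to be closed, to have nonempty interior, and to be disjoint from the delayed attack region. Let $\alpha>1$ be the speed ratio and let $m=(n-1)(\alpha+1)/(\alpha-1)$. We prove that the optimal probability lies between $cr^{\gamma}$ and $Cr^{m}$, where $\gamma=m+O(m^{2/3})$. For fixed $n$ and large $\alpha$, one can take $\gamma=n-1+O(\alpha^{-1/2})$. The exponent $m$ is therefore asymptotically exact as $\alpha\to1$, as $\alpha\to\infty$, and as $n\to\infty$. The exact exponent for fixed $n$ and $\alpha$ remains open. The attacker obtains its bound by reflecting the defender's velocity in the line of sight. If the attacker also has a fixed positive delay, the probability is of order exactly $r^{n-1}$.

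## I. Introduction

In a reach-avoid game, an attacker tries to enter a target before a defender captures it. Since Isaacs [2], such games have been solved geometrically for players with simple motion. One computes the region that the attacker can reach first, and shows that a faster defender with current information can confine it to that region [3]–[5].

Delayed information has been studied in general differential games [3], [6] and in missile guidance [7]. Zhao, Yan, He and Duan [1] recently gave the defender of a reach-avoid game a delay $\tau$ and computed the resulting attack region. They require the capture radius $r$ to exceed the distance that the attacker can cover during the delay. Their reason is that a defender with a smaller radius could trail the attacker forever without capturing it.

A defender can also guess, however. This leads to the question of this paper: *when the capture radius is far below the threshold of [1], with what probability can the defender intercept the attacker, and how should the two players move?*

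The closest earlier models each lack one feature of this problem. In the aiming games of Isaacs and Dubins [8], [9], surveyed in [10], a marksman with lagged information fires at an evader who cannot see the shot coming. In the princess-and-monster game, solved by Gal [11], the searcher moves continuously, but neither player sees the other. The capture rate is then proportional to the swept cross-section $r^{n-1}$. Isler and Karnad [12] studied a randomizing pursuer with little information against a fully informed evader, but on graphs, where there is no small radius. In the model of [1], the defender has to travel to the place it has guessed while the attacker watches. To our knowledge, the effect of this on the probability of capture has not been determined.

Let $\alpha>1$ be the ratio of the defender's speed to the attacker's, and put

$$K=\frac{\alpha+1}{\alpha-1},\qquad m=(n-1)K. \tag{1}$$

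Our results concern one defender and one attacker. They hold under Assumption 1 below, as $r\to0$ with all other data fixed.

1. The attacker can reach the target with probability at least $1-Cr^m$. In the plane, its risk is $O(r^3)$ against a defender twice as fast, and $O(r^{21})$ against one that is ten percent faster.
2. The defender can intercept with probability at least $cr^\gamma$, where $\gamma=(m^{1/3}+2)^3+3$. For fixed $n$ and large $\alpha$, a second strategy gives $\gamma=n-1+O(\alpha^{-1/2})$. Without a target, the optimal expected capture time lies between $cr^{-m}$ and $Cr^{-\gamma}$.
3. The excess of the exponent over $n-1$ is due to the delay being one-sided. If the attacker has any fixed positive delay, the interception probability is of order $r^{n-1}$.

Several ingredients come from elsewhere. The attacker's reflection is the one used in the "perverse coupling" of Brownian motions [13], [14]. Limiting an ill-informed controller through expansion of volume is the idea behind data-rate theorems [15]. Lévy walks with index near one are known to be efficient in searches for passive targets [16], [17]. Parallel pursuit is classical [3].

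Section II defines the game. Sections III and IV construct the strategies of the attacker and the defender. Section V compares the bounds and treats two-sided delay, and Section VI concludes.

## II. Problem Formulation

An attacker $A$ and a defender $D$ move in $\mathbb R^n$, $n\ge2$, from known positions $x_A^0$ and $x_D^0$. The model of [1] has $n=2$. Their paths are Lipschitz, and we choose the unit of time so that

$$|\dot x_A|\le1,\qquad |\dot x_D|\le\alpha,\qquad \alpha>1.$$

Write $z=x_A-x_D$ and $\hat z=z/|z|$, and let $B(x,h)$ denote a closed ball. The capture time $t_c$ is the first time at which $|z|\le r$. The arrival time $t_{\mathcal T}$ is the first time at which $x_A$ lies in the target $\mathcal T$. For the analysis, paths continue after these times.

The players have independent private random seeds. A strategy of $D$ is a measurable rule that determines $x_D$ on $[0,t]$ from its seed and from $x_A$ on $[0,t-\tau]$, where $\tau>0$. As in [1], $D$ does not move before time $\tau$. A strategy of $A$ determines $x_A$ on $[0,t]$ from its seed and from $x_D$ on $[0,t]$. In particular, $A$ may react to the velocity of $D$. Two strategies and two seeds determine a unique play, by induction over intervals of length $\tau$.

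We study the lower and upper values

$$P_-(r)=\sup_D\inf_A\mathbb P(t_c<t_{\mathcal T}),\qquad P_+(r)=\inf_A\sup_D\mathbb P(t_c<t_{\mathcal T}),$$

and, for the game without a target,

$$T_-(r)=\sup_A\inf_D\mathbb E\,t_c,\qquad T_+(r)=\inf_D\sup_A\mathbb E\,t_c.$$

Clearly $P_-\le P_+$ and $T_-\le T_+$. At $r=0$, the attack region of [1] is the compact set

$$\mathcal R=\{x:\ \alpha|x-x_A^0|\le|x-x_D^0|+\alpha\tau\}. \tag{2}$$

**Assumption 1** (Initial Positions and Target).

1. $|x_A^0-x_D^0|>\tau$.
2. $\mathcal T$ is closed and has nonempty interior.
3. $\mathcal T\cap\mathcal R=\emptyset$.

For small $r$, the first condition excludes capture before $D$ starts. The second prevents $D$ from covering the whole target with its capture ball. The third selects the case of interest: if $\mathcal T$ contains a point satisfying (2) strictly, then for small $r$ the attacker wins by running straight to it [1].

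The letters $c$ and $C$ denote positive constants that are independent of $r$ and of the opponent's strategy. In the lemmas they depend only on $n$ and $\alpha$. In the theorems they may depend on all the fixed data.

## III. Strategy of the Attacker

### A. The Mirror Rule

Let $v=\dot x_D$, and let

$$M_zv=2(\hat z\cdot v)\hat z-v$$

be its reflection in the line of sight. The *mirror rule* is $\dot x_A=M_zv/\alpha$. Under this rule the attacker retreats when the defender advances, and steps to one side when the defender steps to the other. The resulting relative motion preserves a weighted volume that does not depend on $v$.

**Lemma 1** (Invariant Weight). *Let $k(s)<1$ be smooth, and let $\rho(s)>0$ satisfy*

$$\frac{\rho'}{\rho}=\frac{2(n-1)k/s+k'}{1-k}. \tag{3}$$

*For every fixed $v$, the field $f(z)=k(|z|)M_zv-v$ satisfies $\operatorname{div}(\rho(|z|)f)=0$ for $z\ne0$.*

*Proof.* Put $s=|z|$. We have $f=2k(\hat z\cdot v)\hat z-(1+k)v$ and $\operatorname{div}((\hat z\cdot v)\hat z)=(n-1)(\hat z\cdot v)/s$. Hence

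$$\operatorname{div}f=(\hat z\cdot v)\bigl(2(n-1)k/s+k'\bigr),\qquad f\cdot\hat z=-(1-k)(\hat z\cdot v).$$

By (3), $\rho\operatorname{div}f+\rho'f\cdot\hat z=0$. ∎

For $k=1/\alpha$, the weight is $|z|^\beta$, where

$$\beta=\frac{2(n-1)}{\alpha-1},\qquad n-1+\beta=m.$$

Thus a probability density bounded by $C|z|^\beta$ keeps this bound along any fixed path of the defender. This is the source of the exponent $m$.

### B. Dodges and Escapes

The attacker must also renew its randomness before the defender learns it. We build its strategy from maneuvers that last at most $\tau$, each beginning with a fresh random draw.

During such a maneuver, the defender's path depends only on the defender's seed and on the attacker's earlier path. We always condition on that seed and on the attacker's earlier draws. *The defender's path during the maneuver is then fixed, independently of the fresh draw.*

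A **dodge**, started at distance $|z|=d$, has two phases.

1. For time $d/(2\alpha+2)$, move with a constant velocity drawn uniformly from $B(0,1)$.
2. Then use
$$\dot x_A=\frac{z}{2d}+\Bigl(1-\frac{|z|}{2d}\Bigr)\frac{M_zv}{\alpha} \tag{4}$$
until $|z|=2d$ or the dodge has lasted $\tau$.

The velocity (4) is a convex combination of $\hat z$ and $M_zv/\alpha$, so it is admissible.

**Lemma 2** (Estimates for One Dodge). *There are constants $C_1,H_0\ge1$ such that a dodge started at distance $d\le\tau/H_0$ has the following properties.*

*(a) For every $r>0$, the distance falls to $r$ or below with probability at most $C_1(r/d)^m$.*

*(b) The expected duration is at most $C_1d$.*

*(c) The final distance $d'\le2d$ satisfies $\mathbb E(d/d')^m\le3/4$ and $\mathbb E\,d'\ge3d/2$.*

*Proof.* Rescale space and time so that $d=1$. The time limit becomes $H=\tau/d\ge H_0$. During the first phase, $1/2\le|z|\le3/2$. At its end, at time $t_0=1/(2\alpha+2)$, the vector $z$ is uniform on a ball of radius $t_0$.

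In the second phase, $\dot z=z/2+f$, where $f$ is the field of Lemma 1 with $k(s)=(1-s/2)/\alpha$. By (3), $\rho'/\rho-\beta/s$ is bounded on $(0,2]$, so $cs^\beta\le\rho(s)\le Cs^\beta$. Moreover,

$$\frac{s\rho'}{\rho}\ge\frac{sk'}{1-k}=-\frac{s/2}{\alpha-1+s/2}\ge-1.$$

Therefore

$$\operatorname{div}\bigl(\rho\,(z/2+f)\bigr)=\frac{\rho}{2}\Bigl(n+\frac{s\rho'}{\rho}\Bigr)\ge\frac\rho2.$$

On $0<|z|<2$, the field is smooth in $z$, and bounded and measurable in $t$. Its flow is injective. By Liouville's formula, the Jacobian $J$ of the flow satisfies

$$J(t)\rho(|z(t)|)\ge e^{(t-t_0)/2}\rho(|z(t_0)|).$$

Hence, for $t_0\le t\le H$, the trajectories that have stayed in $0<|z|<2$ have density at most

$$Ce^{-t/2}|z|^\beta. \tag{5}$$

Let $\varepsilon\le1/4$. Before first reaching $|z|=\varepsilon$, a trajectory spends time at least $\varepsilon/(\alpha+1)$ in $\{\varepsilon<|z|<2\varepsilon\}$. By (5), the expected time spent there is at most $C\varepsilon^{n+\beta}$. So $|z|=\varepsilon$ is reached with probability at most $C\varepsilon^m$. Enlarging $C$ covers $\varepsilon>1/4$. This proves (a), and shows that $z=0$ is reached with probability zero.

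By (5), the dodge is still running at time $t$ with probability at most $Ce^{-t/2}$, which gives (b). Finally,

$$\mathbb E\,(d')^{-m}\le2^{-m}+Ce^{-H/2}\int_{|z|<2}|z|^{1-n}\,dz,\qquad \mathbb E\,d'\ge2(1-Ce^{-H/2}).$$

Since $m>1$, (c) holds when $H_0$ is large. ∎

Fix $d^*\le\tau/H_0$. An **escape** consists of successive dodges, continued until one ends at a distance greater than $d^*$.

**Lemma 3** (Estimates for One Escape). *An escape started at distance $d\le d^*$ almost surely consists of finitely many dodges. Its expected duration is at most $4C_1d^*$, and capture occurs during it with probability at most $4C_1(r/d)^m$.*

*Proof.* Let $N$ be the number of dodges and $d_j$ the distance after $j$ of them. Lemma 2(c) gives

$$\mathbb E[d_j^{-m};N>j]\le(3/4)^jd^{-m}.$$

Summing and applying Lemma 2(a) bounds the capture probability. Since $d_j\le d^*$ on $\{N>j\}$, the same inequality gives $\mathbb EN<\infty$. By Lemma 2(c) again,

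$$\sum_j\mathbb E[d_j;N>j]\le2\sum_j\mathbb E[d_{j+1}-d_j;N>j]\le2\,\mathbb E\,d_N\le4d^*.$$

Lemma 2(b) now bounds the duration. ∎

On the null event that $z$ reaches zero or infinitely many dodges accumulate, let the attacker stand still from then on.

### C. Reaching the Target

**Theorem 1** (Guarantee of the Attacker). *Under Assumption 1, the attacker has a strategy, independent of $r$, that reaches $\mathcal T$ uncaptured with probability at least $1-Cr^m$ against every strategy of the defender. For all sufficiently small $r$,*

$$P_+(r)\le Cr^m,\qquad T_-(r)\ge cr^{-m}.$$

*Proof.* Choose a ball $B(x^*,h)\subset\mathcal T$ with $h\le\tau$, and set

$$d^*=\min\Bigl\{\frac{\tau}{H_0},\ \frac{|z(0)|}{2},\ \frac{h}{32C_1}\Bigr\}.$$

A second threshold $d_*\le d^*/4$ is fixed below.

The attacker plays in rounds, each starting with $|z|>d^*$. Let $e$ be the unit vector from its position toward $x^*$. It draws a velocity uniformly from $B(3e/4,1/4)$ and sprints with this velocity for time $h$, aborting if $|z|$ falls to $d_*$. If $|z|\le d^*$ when the sprint ends, it performs an escape. This completes the round.

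We first bound the probability of aborting. Measure time from the start of the sprint, and let $t_1=d^*/(2\alpha+2)$. An aborted sprint spends time at least $d_*/(\alpha+1)$ in $\{|z|\le2d_*\}$, all of it after $t_1$. If the sprint is continued without aborting, its position at time $t$ is uniform on a ball of radius $t/4$. So for $t\ge t_1$, it lies within $2d_*$ of the defender with probability at most $(8d_*/t_1)^n$. The probability of aborting is therefore at most

$$(\alpha+1)\,h\,(8/t_1)^n\,d_*^{\,n-1}.$$

Choose $d_*$ so that this is at most $1/2$.

Let $L=|x_A-x^*|$, and suppose that $L>h$ at the start of a round. Sprinting for time $t\le h$ reduces $L$ by at least $t/2$. An escape increases $L$ by at most its duration, whose expectation is at most $h/8$. Each such round thus reduces $L$ by at least $h/4-h/8=h/8$ in conditional expectation. Since $L\ge0$, the expected number of rounds until one ends with $L\le h$ is at most $8|x_A^0-x^*|/h$.

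If $r<d_*$, capture is possible only during escapes. These start at distance at least $d_*$, so each round has conditional capture probability at most $4C_1(r/d_*)^m$. Multiplying by the expected number of rounds proves the first claim and the bound on $P_+$. Enlarging $C$ covers $r\ge d_*$.

Without a target, play the same rounds forever with a fixed $e$. Each lasts at least $\min\{h,t_1\}$, so $\mathbb P(t_c\le t)\le C(1+t)r^m$. Taking $t$ to be a small multiple of $r^{-m}$ gives the bound on $T_-$. ∎

**Remark 1** (Comparison with Radial Flight). Suppose that the attacker uses $\dot x_A=\hat z$ while the defender runs straight at full speed. Let $s=|z|$, and let $\theta$ be the angle between $z$ and $v$. Then $\dot s=1-\alpha\cos\theta$ and $s\dot\theta=\alpha\sin\theta$, so $s\sin\theta\,(\tan(\theta/2))^{-1/\alpha}$ is constant. From unit distance and a small initial angle $\theta_0$, the miss distance is of order $\theta_0^{1-1/\alpha}$. One run in a random direction therefore captures with probability of order $r^{(n-1)\alpha/(\alpha-1)}$. For $\alpha$ near one, the mirror rule nearly doubles this exponent.

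## IV. Strategies of the Defender

We first solve a local problem in which the defender makes no observations.

**Definition 1** (Attainable Exponent). A number $\gamma$ is *attainable* if there are $\Lambda,c>0$ with the following property. For all $0<r\le d$, the defender has a random motion of duration $\Lambda d$, called a *strike*, that uses no observations and captures with probability at least $c(r/d)^\gamma$. This must hold for every attacker who starts within distance $d$ and watches the motion without delay.

By scaling, it suffices to treat $d=1$ and $r<|z(0)|\le1$.

### A. A Strike with Diffusing Heading

In the first strike, the defender keeps a random guess of its distance to the attacker. Its heading diffuses at a rate inversely proportional to that guess.

**Lemma 4** (Diffusion Strike). *For all $n\ge2$ and $\alpha>1$, the exponent $\gamma=(m^{1/3}+2)^3+3$ is attainable.*

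*Proof.* Put $\omega=2/(m^{1/3}+2)$, so that

$$\gamma=\frac{m}{(1-\omega)^2}+\frac{8}{\omega^2}+3. \tag{6}$$

Also put

$$c_0=(1+1/K)^{-1/2}\ge\frac1{\sqrt2},\qquad a_1=\frac{c_0(\alpha+1)}{\gamma-1},\qquad a_2=\frac{3(\alpha-1)}{16}.$$

*The strike.* The defender uses $\dot x_D=\alpha w$, where $w$ is a unit vector and $(w,q)$ is the diffusion with generator

$$a_1q^{-2}\Delta_w+a_2\,\partial_q^2.$$

Here $\Delta_w$ is the Laplacian on the unit sphere, and $q^2$ is the guessed distance. Initially, $w$ and $q$ are independent and uniform on the sphere and on $[0,1]$, respectively. The defender stops as soon as $q\le(1-\omega)\sqrt r$, so the coefficients remain bounded.

We use the filtration generated by $(w,q)$ and the attacker's seed. The attacker's path is adapted and has a velocity $u$ with $|u|\le1$.

*A test function.* Write $s=|z|$, $\cos\theta=\hat z\cdot w$ and $\sigma=q/\sqrt s$. Let $\psi(\sigma)=\sin^3(\pi(1-\sigma)/\omega)$ on $[1-\omega,1]$, and let $\psi=0$ elsewhere. Define

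$$F(z,w,q)=\Bigl(\frac{(\cos\theta)_+}{s}\Bigr)^{\gamma}\psi(\sigma).$$

This function is $C^2$ for $z\ne0$, and $0\le F\le s^{-\gamma}$. Its Itô drift is

$$\mathcal LF=(u-\alpha w)\cdot\nabla_zF+a_1q^{-2}\Delta_wF+a_2\,\partial_q^2F.$$

We claim that, for every $|u|\le1$,

$$\mathcal LF\ge\frac{\alpha-1}{3s}\,F. \tag{7}$$

Where $F=0$, its first and second derivatives vanish, so (7) holds. Suppose that $F>0$, and put

$$\chi=\psi'/\psi,\qquad g=\sigma\chi/2,\qquad y=K\tan^2\theta.$$

Note that $g^2\le\chi^2/4$. We estimate the three terms of $s\mathcal LF/F$ in turn.

For the first term, let

$$V=s\nabla_z\log F=\frac{\gamma w}{\cos\theta}-(2\gamma+g)\hat z.$$

Then $|V|^2=\gamma^2/\cos^2\theta+2\gamma g+g^2$. Concavity of the square root gives

$$|V|\le\frac{\gamma}{\cos\theta}+g\cos\theta+\frac{g^2\cos\theta}{2\gamma}.$$

Using $2\alpha\cos\theta-(\alpha+1)/\cos\theta=(\alpha-1)(1-y)\cos\theta$, we obtain

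$$(u-\alpha w)\cdot V\ge(\alpha-1)\cos\theta\,\Bigl[\gamma(1-y)+g-\frac{g^2}{2\gamma(\alpha-1)}\Bigr].$$

The function $\cos\theta=(1+y/K)^{-1/2}$ decreases in $y$ and equals $c_0$ at $y=1$. Hence $(1-y)\cos\theta\ge c_0(1-y)$. Also, $\gamma(\alpha-1)\ge m(\alpha-1)\ge2$ and $|g|\le1+g^2/4$. It follows that

$$\frac{(u-\alpha w)\cdot V}{\alpha-1}\ge\gamma c_0(1-y)-1-\frac{\chi^2}{8}. \tag{8}$$

For the second term, $\Delta_wF/F=\gamma[(\gamma-1)\tan^2\theta-(n-1)]$. Since $1-\omega<\sigma<1$,

$$\frac{s\,a_1q^{-2}\Delta_wF}{(\alpha-1)F}=\frac{\gamma c_0}{\sigma^2}\Bigl(y-\frac{m}{\gamma-1}\Bigr)\ge\gamma c_0\Bigl(y-\frac{m}{(\gamma-1)(1-\omega)^2}\Bigr). \tag{9}$$

For the third term, $\psi''/\psi=\frac23\chi^2-3\pi^2/\omega^2$, so

$$\frac{s\,a_2\,\partial_q^2F}{(\alpha-1)F}=\frac{\chi^2}{8}-\frac{9\pi^2}{16\omega^2}. \tag{10}$$

When (8)–(10) are added, $y$ and $\chi$ cancel. By (6), the remainder is

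$$\frac{\gamma c_0}{\gamma-1}\Bigl(2+\frac8{\omega^2}\Bigr)-1-\frac{9\pi^2}{16\omega^2}\ \ge\ \sqrt2-1+\frac{4\sqrt2-9\pi^2/16}{\omega^2}\ >\ \frac13.$$

This proves (7).

*The capture probability.* Let $\kappa=(\alpha-1)/(3\gamma)$ and $G_t=(\Lambda-t)^\gamma F$. Stop at the first time at which

$$s\le r,\qquad\text{or}\qquad q\le(1-\omega)\sqrt r,\qquad\text{or}\qquad s\ge\kappa(\Lambda-t).$$

This happens by time $\Lambda$. Until then, $0\le G\le(\Lambda/r)^\gamma$, and $G$ has nonnegative drift by (7). The stopped process is thus a bounded submartingale. If it stops without capture, then $G=0$ in the second case and $G\le\kappa^{-\gamma}$ in the third. Hence

$$\Lambda^\gamma\,\mathbb EF_0\le\kappa^{-\gamma}+(\Lambda/r)^\gamma\,\mathbb P(\text{capture by time }\Lambda).$$

Since $|z(0)|\le1$,

$$\mathbb EF_0=|z(0)|^{1/2-\gamma}\;\mathbb E(\cos\theta)_+^\gamma\int\psi\ \ge\ c_1>0,$$

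where $c_1$ depends only on $n$ and $\alpha$. Choose $\Lambda$ with $c_1\Lambda^\gamma\ge2\kappa^{-\gamma}$. The capture probability is then at least $c_1r^\gamma/2$. ∎

### B. A Strike for Fast Defenders

A fast defender does better with straight flights of widely varying lengths.

**Lemma 5** (Lévy Strike). *For every $n\ge2$ there are $M_n$ and $\alpha_n$ such that $\gamma=n-1+M_n\alpha^{-1/2}$ is attainable whenever $\alpha\ge\alpha_n$.*

*Proof.* For $M\ge2$, put $\nu=M\alpha^{-1/2}$, $\gamma=n-1+\nu$ and $\delta=1-\alpha^{-1/2}$. Take $\alpha$ so large that $\nu\le1/2$ and $\alpha^\nu(2+\log\alpha)\le\alpha^{1/2}$. For a unit vector $e$, define

$$I=\int_{\mathbb R^n}\frac{(|e-y|+|y|/\alpha)^{-\gamma}-1}{|y|^{n+\delta}}\,dy,\qquad I_0=\int_{\mathbb R^n}\frac{|e-y|^{-\gamma}-1}{|y|^{n+\delta}}\,dy.$$

Both integrals converge absolutely, since $\gamma<n$ and $0<\delta<1$.

*Positivity of $I$.* In this step, $c_n$ and $C_n$ depend only on $n$. In $I_0$, substitute $x=e-y$, and then apply the inversion $x\mapsto x/|x|^2$ to the region $|x|>1$, as is standard for Riesz kernels. This gives

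$$I_0=\int_{|x|<1}\frac{(|x|^{-\gamma}-1)(1-|x|^{\gamma+\delta-n})}{|x-e|^{n+\delta}}\,dx.$$

Since $\gamma+\delta-n\ge\nu/2$, the integrand is positive, and the region $|x|\le1/2$ gives $I_0\ge c_n\nu$.

To bound $I_0-I$, use $s^{-\gamma}-(s+\varepsilon)^{-\gamma}\le s^{-\gamma}\min\{1,\gamma\varepsilon/s\}$. The region $|y-e|\ge1/2$ contributes at most

$$\frac\gamma\alpha\int_{|y-e|\ge1/2}|y-e|^{-\gamma-1}|y|^{1-n-\delta}\,dy\le\frac{C_n}{\alpha(1-\delta)}=C_n\alpha^{-1/2}.$$

The region $|y-e|<1/2$ contributes at most

$$C_n\int_0^1s^{-\nu}\min\{1,(\alpha s)^{-1}\}\,ds\le C_n\alpha^{\nu-1}(2+\log\alpha)\le C_n\alpha^{-1/2}.$$

Thus $I\ge(c_nM-2C_n)\alpha^{-1/2}$. Fix $M=M_n$ so that this is positive.

By dominated convergence, there is $\kappa\in(0,1)$ such that

$$\int_{|y|\ge\varepsilon}\frac{(1-\kappa|y|)_+^\gamma\,(|e-y|+|y|/\alpha)^{-\gamma}-1}{|y|^{n+\delta}}\,dy>0\qquad\text{for all }0<\varepsilon\le\kappa. \tag{11}$$

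Indeed, the numerator is bounded in absolute value by $C\min\{1,|y|\}$, uniformly in $\kappa\le1$.

*The strike.* Let $\Lambda=2/\kappa$. The defender traverses independent displacements $Y_1,Y_2,\dots$ at full speed. Each has density proportional to $|Y|^{-n-\delta}$ on $\{|Y|\ge\kappa r\}$. Let $t_j$ be the time at which the $j$th flight ends, with $t_0=0$. Put $z_j=z(t_j)$ and

$$G_j=\Bigl(\frac{(\Lambda-t_j)_+}{\max\{|z_j|,\,r/\alpha\}}\Bigr)^\gamma.$$

Stop at the first $j$ with $|z_j|\le r$ or $|z_j|\ge\kappa(\Lambda-t_j)$. This index is bounded, because each flight lasts at least $\kappa r/\alpha$.

Before stopping, write $Y_{j+1}=|z_j|y$ and $e=z_j/|z_j|$. Whatever the attacker does during the flight,

$$|z_{j+1}|\le|z_j|\,(|e-y|+|y|/\alpha),\qquad \Lambda-t_{j+1}\ge(\Lambda-t_j)(1-\kappa|y|).$$

The right side of the first inequality is at least $|z_j|/\alpha>r/\alpha$. So (11), with $\varepsilon=\kappa r/|z_j|$, shows that the stopped sequence $G_j$ is a submartingale.

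If $|z_j|\ge\kappa(\Lambda-t_j)$ at the stopping index, then $G_j\le\kappa^{-\gamma}$. Otherwise, capture has occurred before time $\Lambda$. Since $G_0\ge\Lambda^\gamma$,

$$\Lambda^\gamma\le\kappa^{-\gamma}+(\alpha\Lambda/r)^\gamma\,\mathbb P(\text{capture by time }\Lambda).$$

The capture probability is therefore at least $(1-2^{-\gamma})(r/\alpha)^\gamma$. ∎

### C. Interception before the Target

It remains to bring the defender close enough, early enough, for a strike. We use the following classical fact and include its short proof.

**Lemma 6** (Parallel Pursuit [3]). *Let $b$ be a $1$-Lipschitz path that the defender knows without delay from time $t_0$ on, and let $\ell=|b(t_0)-x_D(t_0)|$. The defender can meet $b$ within time $\ell/(\alpha-1)$, in such a way that until the meeting*

$$\alpha|b(t)-b(t_0)|\le|b(t)-x_D(t_0)|.$$

*Proof.* Write $b(t_0)-x_D(t_0)=\ell e$ with $|e|=1$, and let $\perp$ denote the component orthogonal to $e$. Use

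$$\dot x_D=\dot b+\lambda e,\qquad \lambda=(\alpha^2-|\dot b_\perp|^2)^{1/2}-\dot b\cdot e.$$

Then $|\dot x_D|=\alpha$ and $\lambda\ge\alpha-1$. The meeting occurs when $\int\lambda=\ell$.

The function $\mu(v)=(\alpha^2|v|^2-|v_\perp|^2)^{1/2}-v\cdot e$ is convex and positively homogeneous, and $\mu(\dot b)\le\lambda$. Until the meeting, $v=b(t)-b(t_0)$ therefore satisfies $\mu(v)\le\ell$. This gives $\alpha|v|\le|v+\ell e|$. ∎

**Theorem 2** (Guarantee of the Defender). *Under Assumption 1, let $\gamma$ be the exponent of Lemma 4 or, if $\alpha\ge\alpha_n$, that of Lemma 5. For all sufficiently small $r$,*

$$P_-(r)\ge cr^\gamma,\qquad T_+(r)\le Cr^{-\gamma}.$$

*Proof.* Let $\Lambda$ be as in Definition 1, and put $S=(|z(0)|+\tau)/(\alpha-1)$. Choose $\eta\in(0,1)$ so small that $d=(2S+3)\eta$ satisfies

$$(1+\Lambda)d<\operatorname{dist}(\mathcal R,\mathcal T). \tag{12}$$

At each time $t_j=\tau+j\eta$, the defender draws a guess $\zeta_j$ uniformly from $B(x_A^0,t_j)$. It simulates a path $b$ with $b(\tau)=\zeta_0$. During $[t_j,t_{j+1}]$, this path moves toward $\zeta_j$ at unit speed and stops on arrival. The defender pursues $b$ as in Lemma 6 and meets it at a time $t^*\le\tau+S$. It then stops guessing and performs a strike at scale $d$, using fresh randomness.

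Call a guess *accurate* if $|\zeta_j-x_A(t_j)|\le\eta^2$. The point $x_A(t_j)\in B(x_A^0,t_j)$ is determined before $\zeta_j$ is drawn, and at most $1+S/\eta$ guesses are made. Hence all guesses are accurate with probability at least some $c>0$, independent of $r$ and of the attacker's strategy.

On this event, $|\zeta_{j+1}-\zeta_j|\le\eta+2\eta^2$. Induction gives $|b(t_j)-\zeta_j|\le\eta+2j\eta^2$, and so

$$|b(t)-x_A(t)|\le(2S+3)\eta=d\qquad\text{for }\tau\le t\le t^*.$$

Lemma 6 and $|\zeta_0-x_A^0|\le\tau$ show that $b(t)\in\mathcal R$ on this interval. Before time $\tau$, the attacker is in $B(x_A^0,\tau)\subset\mathcal R$. By (12), it cannot reach $\mathcal T$ before the strike ends. The strike starts within distance $d$, so it succeeds with conditional probability at least $c(r/d)^\gamma$. This proves the bound on $P_-$.

Without a target, apply Lemma 6 to the observed path $b(t)=x_A(t-\tau)$. At the meeting, $|z|\le\tau$. Perform a strike at scale $\tau$, return to $b$, and repeat. A strike ends within $(\alpha+1)\Lambda\tau$ of $b$, so each cycle lasts at most $(K+1)\Lambda\tau$. Each cycle captures with conditional probability at least $c(r/\tau)^\gamma$. Hence $\mathbb E\,t_c\le Cr^{-\gamma}$. ∎

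In particular, in the game without a target, a faster randomizing defender captures almost surely for every delay and every positive radius.

## V. Sharpness and Two-Sided Delay

### A. Asymptotic Value of the Exponent

Define

$$\gamma_-=\liminf_{r\to0}\frac{\log P_+(r)}{\log r},\qquad \gamma_+=\limsup_{r\to0}\frac{\log P_-(r)}{\log r}.$$

**Corollary 1** (Interception Exponent). *Under Assumption 1,*

$$m\le\gamma_-\le\gamma_+\le(m^{1/3}+2)^3+3,$$

*and $\gamma_+\le n-1+M_n\alpha^{-1/2}$ for $\alpha\ge\alpha_n$. Consequently,*

$$\gamma_\pm=(1+o(1))\,(n-1)\,\frac{\alpha+1}{\alpha-1}$$

*as $\alpha\to1$, as $n\to\infty$, and as $\alpha\to\infty$ with $n$ fixed. The error is uniform over all delays, initial positions and targets satisfying Assumption 1.*

*Proof.* The inequalities follow from Theorems 1 and 2. In the first two limits, $m\to\infty$. In the third, both $m$ and $n-1+M_n\alpha^{-1/2}$ tend to $n-1$. ∎

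In the plane, the exponent is thus asymptotic to $2/(\alpha-1)$ when the speeds are close.

### B. A Delayed Attacker

The mirror rule needs current information at arbitrarily small distances. The next result shows that no strategy with delayed information can replace it.

**Theorem 3** (Two-Sided Delay). *Let Assumption 1 hold. Suppose that $x_A$ on $[0,t]$ may depend only on the attacker's seed and on $x_D$ on $[0,t-\tau_A]$, where $\tau_A>0$ is fixed. Then, for all sufficiently small $r$,*

$$cr^{n-1}\le P_-(r)\le P_+(r)\le Cr^{n-1}.$$

*Proof.* For the lower bound, use the approach phase of Theorem 2 with $\Lambda=2/(\alpha-1)$, choosing $d$ so small that also $T=\Lambda d\le\tau_A$. For the strike, move for time $T$ with a constant velocity $v$ drawn uniformly from $B(0,\alpha)$.

Place the origin of space and time at the defender's position at the start of the strike. The path $x_A$ on $[0,T]$ does not depend on $v$, and we may assume that $x_A(0)\ne0$. Capture occurs if $v$ lies within $r/T$ of the curve

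$$t\mapsto x_A(t)/t,\qquad 0<t\le T.$$

This curve comes from infinity and ends at a point of norm at most $1+d/T=(\alpha+1)/2$. Its $r/T$-neighborhood therefore contains at least $c/r$ disjoint balls of radius $r/T$ inside $B(0,\alpha)$. So the strike succeeds with probability at least $cr^{n-1}$.

For the upper bound, take $B(x^*,h)\subset\mathcal T$ with $h\le\tau$. The attacker moves to $x^*$ at speed $1/2$ and adds a piecewise linear perturbation with value $\xi_j$ at time $jh/2$. Here $\xi_0=0$, and the other $\xi_j$ are independent and uniform on $B(0,h/8)$. This path is admissible and reaches $\mathcal T$ by time $2|x_A^0-x^*|$.

For $j\ge1$ and $t\in[jh/2,(j+1)h/2]$, the position $x_D(t)$ is independent of $(\xi_j,\xi_{j+1})$. One of these two vectors has weight at least $1/2$ in $x_A(t)$. Thus $\mathbb P(|z(t)|\le2r)\le Cr^n$. For $t\le h/2$ and small $r$, this probability is zero by Assumption 1. Capture is preceded by time at least $r/(\alpha+1)$ in $\{|z|\le2r\}$, so interception has probability at most $Cr^{n-1}$. ∎

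## VI. Conclusion

Under Assumption 1, a delayed defender with a small capture radius intercepts with a probability that lies between two powers of the radius. When only the defender is delayed, the exponent is at least $(n-1)(\alpha+1)/(\alpha-1)$. This value is asymptotically exact for nearly equal speeds, for very fast defenders, and in high dimension. When both players are delayed, the exponent is $n-1$.

For fixed $n$ and $\alpha$, we have not shown that $\gamma_-=\gamma_+$, and we do not claim that either equals $m$. The numerical constants in Lemma 4 are not optimized, and the gap is wide at moderate speed ratios: for $n=2$ and $\alpha=2$, the bounds are $3$ and about $44$. Closing this gap, and finding the exponent for a team of delayed defenders, remain open.
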